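# Strong pseudomonotonicity, domination and Lipschitz-type estimates for smooth convex parametric vector equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk proved that the solution sets of strongly pseudomonotone vector equilibrium problems with Lipschitz data are Hölder of order 1/2, provided they are nonempty and have a domination property. We consider smooth convex problems on a Banach space, with either the decision space or the image space finite-dimensional. For these we remove both provisos and obtain an estimate that is linear in the parameter and in an "exchange modulus" of the feasible sets. It gives order 1/2 for Lipschitz feasible sets, and order 1 for translated sets and for polyhedra with Lipschitz right-hand sides. In Hilbert spaces its dependence on the feasible sets is optimal up to constants and localization. For vector optimization we obtain order 1 under Bednarczuk's own strong pseudomonotonicity and domination hypotheses, without convexity.

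## Introduction

Let $U,X,Y$ be real normed spaces and let $\mathcal K\subset Y$ be a closed convex pointed cone. For a set $C\subset X$ and a bifunction $F:C\times C\to Y$, the *vector equilibrium problem* $(VEP)$ is to find $x\in C$ such that
$$F(x,y)\notin-\mathcal K\setminus\{0\}\qquad\text{for all }y\in C .$$
Its solution set is denoted by $S$. The choice $F(x,y)=f(x)(y-x)$, with $f:X\to L(X,Y)$, gives a vector variational inequality. The choice $F(x,y)=\phi(y)-\phi(x)$ gives a vector optimization problem. When the data $F(u,\cdot,\cdot)$ and $C(u)$ depend on $u\in U$, we write $(VEP)_u$ and $S(u)$.

Bednarczuk [3, Theorem 3.1] proved that $S$ is Hölder of order $1/2$ if $F$ and $C$ are Lipschitz, the bifunctions are uniformly strongly pseudomonotone, the sets $S(u)$ are nonempty, and the following *domination property* holds:
$$\text{for every }z\in C(u)\text{ there is }x\in S(u)\text{ with }F(u,x,z)\in\mathcal K. \tag{DP}$$
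The theorem allows nonunique solutions. However, (DP) concerns the unknown solution sets, and it fails already for simple affine problems (Example 1.1).

For scalar strongly monotone variational inequalities, order $1/2$ is due to Yen [19]. Order $1$ was obtained by Dafermos [7] when the metric projection onto $C(u)$ is Lipschitz in $u$, and by Yen [20] for polyhedral constraints. Equilibrium problems with unique solutions are treated in [1, 5].

For nonunique solutions of vector problems, the estimates in [3, 16] use hypotheses on the solution sets. Those in [12, 14, 15, 17] use linear scalarization under assumptions of strong monotonicity type. Nonlinear scalarization and approximate solutions are studied in [6] and [2], respectively. Linear scalarization transfers the scalar results to strongly monotone vector problems, but it does not preserve pseudomonotonicity.

Our aim is to dispense with (DP) and to go beyond order $1/2$, while keeping the pseudomonotonicity of [3]. The main result, Theorem 4.1, concerns smooth convex problems with $X$ a Banach space, with $X$ or $Y$ finite-dimensional, and with all $C(u)$ meeting one bounded set. It states that uniform strong pseudomonotonicity implies $S(u)\ne\emptyset$ and
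$$H(S(u),S(u'))\le c\,\big(\|u-u'\|+\omega_r(C(u),C(u'))\big).$$
Here $H$ is the Hausdorff distance and $\omega_r$ is the exchange modulus of Section 3. No compactness or reflexivity is assumed. The estimate yields order $1/2$ when $C$ is Lipschitz. It also yields counterparts of the Lipschitz theorems of [7, 20] for the whole solution set of a pseudomonotone vector problem.

Convexity and the dimension restriction are not assumed in [3]. We show by examples that, without (DP), neither can be omitted.

Section 1 fixes the definitions. Section 2 derives existence and a strengthened form of domination for the closure of $S$. Section 3 studies the exchange modulus, and Section 4 contains the stability results. In Section 5 we show that for antisymmetric bifunctions the hypotheses of [3, Theorem 3.1] already give order $1$.

## 1. Monotonicity and convexity concepts

Closed unit balls are denoted by $B$, and $y\le y'$ means $y'-y\in\mathcal K$. The set
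$$\Lambda=\{\lambda\in Y^*:\ \|\lambda\|\le1,\ \lambda\ge0\text{ on }\mathcal K\}$$
is convex and weak\* compact. By the Hahn–Banach theorem,
$$d(y):=\operatorname{dist}(y,\mathcal K)=\max_{\lambda\in\Lambda}\,(-\lambda y). \tag{1}$$
In particular, $y\le y'$ implies $d(y')\le d(y)$.

Following [3], we call $F$ *strongly pseudomonotone on $C$ with constant $\beta>0$* if, for all $x,y\in C$,
$$F(x,y)\notin-\mathcal K\setminus\{0\}\ \Longrightarrow\ d(F(y,x))\ge\beta\|x-y\|^2. \tag{SP}$$
This is condition (iv) of [3, Theorem 3.1] as it is used in the proof there, with the case $F(x,y)=0$ included in the premise. That case has to be included, as $F(u,x,y)=-|u|\,x\,|y-x|$ on $[0,1]$ shows.

When $\operatorname{int}\mathcal K\neq\emptyset$, the definition in [3, Section 2] has the premise $F(x,y)\notin-\operatorname{int}\mathcal K$. We denote this stronger condition by (SP$_w$).

We say that:

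- $(VEP)$ is *convex* if $C$ is nonempty, closed and convex and, for all $x,y,z\in C$ and $t\in[0,1]$,
$$F(x,x)\ge0,\qquad F(x,ty+(1-t)z)\le tF(x,y)+(1-t)F(x,z);$$
- $F:X\times X\to Y$ is *smooth* if $F(x,x)=0$, each $F(x,\cdot)$ is Gâteaux differentiable, and the derivative $D_yF:X\times X\to L(X,Y)$ is Lipschitz on bounded sets.

A smooth bifunction satisfies
$$F(x,y)=\int_0^1D_yF(x,x+t(y-x))(y-x)\,dt, \tag{2}$$
so it is Lipschitz on bounded sets. Integrals are taken in the completion of $Y$. Every vector variational inequality on a nonempty closed convex set is convex, and it is smooth if $f$ is Lipschitz on bounded sets.

**Example 1.1.**

1. Let $Y=\mathbb R^m$ and $\mathcal K=\mathbb R^m_+$. Suppose that, for each component, $F_i(x,y)\ge0$ implies $F_i(y,x)\le-\beta\|x-y\|^2$. Then (SP$_w$) holds.

2. Let $C=\mathbb R$, let $a_1,a_2\ge1$ be Lipschitz functions, and let
$$F(x,y)=\big(a_1(x)\,x\,(y-x),\ a_2(x)(x-1)(y-x)\big).$$
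This problem is smooth, convex and of the type in item 1, and $S=(0,1)$. Property (DP) fails at $z=2$, even for $a_1=a_2=1$. For suitable $a_1,a_2$ the scalarized problem with bifunction $F_1+F_2$ has several solutions, so it is not strongly pseudomonotone.

## 2. Strong pseudomonotonicity and domination

We begin with an a priori bound.

**Lemma 2.1.** *Let $(VEP)$ be convex and satisfy (SP). Let $a\in C$, and let $F(a,\cdot)$ be Lipschitz with constant $\ell$ on $C\cap(a+B)$. If $x\in C$ and $F(x,a)\notin-\mathcal K\setminus\{0\}$, then $\|x-a\|\le\ell/\beta$.*

*Proof.* Take $t\in(0,1]$ with $t\|x-a\|\le1$. By convexity,
$$F(a,x)\ge F(a,a)+t^{-1}\big(F(a,a+t(x-a))-F(a,a)\big).$$
Since $F(a,a)\ge0$, we get $\beta\|x-a\|^2\le d(F(a,x))\le\ell\|x-a\|$. □

In the next result the dominated point may depend on the point that dominates it. This is what will make order $1$ possible.

The proof lets an auxiliary player choose the scalarizing functional, as prices are chosen in the Gale–Nikaido–Debreu lemma [8]. Beyn and Rieger [4] use Kakutani's theorem in a related way to localize solutions of one-sided Lipschitz inclusions.

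**Proposition 2.2.** *Let $X$ or $Y$ be finite-dimensional. Suppose that*

- **(i)** *$(VEP)$ is convex and $F$ is Lipschitz on bounded sets,*
- **(ii)** *$C\cap rB$ is weakly compact for every $r>0$,*
- **(iii)** *(SP) holds.*

*Then $S\neq\emptyset$ and its closure $\overline S$ is compact. Moreover, for every continuous $\zeta:\overline S\to C$ there is $x\in\overline S$ with*
$$F(x,\zeta(x))\in\mathcal K .$$

*Proof.* The linear span $Y_0$ of $F(C\times C)$ is separable. Replacing $Y,\mathcal K$ by $Y_0,\mathcal K\cap Y_0$ preserves the hypotheses and the set $S$, so we may assume that $Y$ is separable.

Take a weak\* dense sequence $(\lambda_n)_{n\ge1}$ in $\Lambda$ and put $\lambda_0=\sum_n2^{-n}\lambda_n$. If $k\in\mathcal K$ and $\lambda_0k=0$, then $d(-k)=0$ by (1), and so $k=0$. Thus $\lambda_0>0$ on $\mathcal K\setminus\{0\}$.

*Step 1.* Let $(x_i)$ be a net in $C$ such that, for each $y\in C$, eventually $F(x_i,y)\notin-\mathcal K\setminus\{0\}$. We claim that it has a norm convergent subnet.

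By Lemma 2.1 and (ii), we may assume that it is bounded and converges weakly to some $\bar x\in C$. This suffices if $\dim X<\infty$.

Let $\dim Y<\infty$. By (SP) and (1), eventually
$$\beta\|x_i-\bar x\|^2\le-\mu_iF(\bar x,x_i)\qquad\text{for some }\mu_i\in\Lambda.$$
Along a subnet, $\mu_i\to\mu\in\Lambda$ in norm. The values $F(\bar x,x_i)$ are bounded. The function $\mu F(\bar x,\cdot)$ is convex and continuous on $C$, hence weakly lower semicontinuous. Therefore
$$\limsup_i\beta\|x_i-\bar x\|^2\le-\mu F(\bar x,\bar x)\le0.$$
This proves the claim. Applied to nets in $S$, it shows that $\overline S$ is compact.

*Step 2.* Let $\zeta:C\to P_0$ be continuous, where $P_0\subset C$ is a polytope. Fix $\varepsilon>0$ and a polytope $P$ with $P_0\subset P\subset C$. On $P\times\Lambda$ consider the mapping
$$(x,\lambda)\mapsto\operatorname*{argmin}_{y\in P}\,(\lambda+\varepsilon\lambda_0)F(x,y)\ \times\ \operatorname*{argmin}_{\mu\in\Lambda}\,\mu F(x,\zeta(x)).$$
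Its values are nonempty and convex. Its graph is closed, because the pairing is jointly continuous on $(\Lambda,\text{weak}^*)\times Y$. The Kakutani–Fan–Glicksberg theorem [9] gives a fixed point $(x_P,\lambda_P)$.

Since $F(x_P,x_P)\ge0$, we have
$$(\lambda_P+\varepsilon\lambda_0)F(x_P,y)\ge0\qquad\text{for all }y\in P. \tag{3}$$
Taking $y=\zeta(x_P)$ and using (1), we obtain
$$d\big(F(x_P,\zeta(x_P))\big)=-\lambda_PF(x_P,\zeta(x_P))\le\varepsilon\lambda_0F(x_P,\zeta(x_P)). \tag{4}$$

Direct the polytopes $P$ by inclusion. By (3), Step 1 applies to the net $(x_P)$. Along a subnet, $x_P\to x_\varepsilon$ in norm and $\lambda_P\to\lambda\in\Lambda$ weak\*.

Passing to the limit in (3) gives $(\lambda+\varepsilon\lambda_0)F(x_\varepsilon,y)\ge0$ for all $y\in C$. Hence $x_\varepsilon\in S$, and in particular $S\ne\emptyset$. By (4),
$$d\big(F(x_\varepsilon,\zeta(x_\varepsilon))\big)\le\varepsilon\lambda_0F(x_\varepsilon,\zeta(x_\varepsilon)).$$
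Any cluster point $x\in\overline S$ of $x_\varepsilon$ as $\varepsilon\to0$ satisfies $F(x,\zeta(x))\in\mathcal K$.

*Step 3.* Let $\zeta:\overline S\to C$ be continuous. Cover $\overline S$ by open balls of radius $\eta$ with centres $x_1,\dots,x_k\in\overline S$. For $x\in C$ put
$$w_j(x)=\max\{0,\eta-\|x-x_j\|\}+\operatorname{dist}(x,S),\qquad \zeta_\eta(x)=\frac{\sum_jw_j(x)\zeta(x_j)}{\sum_jw_j(x)}.$$
Step 2 applies to $\zeta_\eta$, and $\zeta_\eta\to\zeta$ uniformly on $\overline S$ as $\eta\to0$. The compactness of $\overline S$ completes the proof. □

For smooth problems on Banach spaces, hypothesis (ii) follows from the others.

**Proposition 2.3.** *Let $X$ be a Banach space and $\dim Y=m<\infty$. If $(VEP)$ is convex, $F$ is smooth and (SP) holds, then $C\cap rB$ is weakly compact for every $r>0$.*

*Proof.* Suppose that $C\cap rB$ is not weakly compact. We first recall a construction of James [13]. The weak\* closure of $C\cap rB$ in $X^{**}$ contains a point $x^{**}$ with $\operatorname{dist}(x^{**},X)>\theta$ for some $\theta>0$. Inductively choose $\ell_k\in B_{X^*}$ vanishing at $x_1,\dots,x_{k-1}$ with $x^{**}(\ell_k)>\theta$. Then choose $x_k\in C\cap rB$ with $\ell_j(x_k)>\theta$ for all $j\le k$. Thus
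$$\ell_k(x_i)=0\quad(i<k),\qquad \theta<\ell_k(x_i)\le r\quad(i\ge k). \tag{5}$$

Put $f(x)=D_yF(x,x)$, and let $L$ be a Lipschitz constant of $f$ on $rB$. Convexity gives
$$F(x,y)\ge f(x)(y-x)\qquad(x,y\in C). \tag{6}$$

Fix an integer $N$, and let $n$ be large. Let $\Sigma=\operatorname{conv}\{x_1,\dots,x_n\}$ and $V=\operatorname{span}(\Sigma-\Sigma)$. By Rademacher's theorem, the map $x\mapsto f(x)|_V$ on $\Sigma$ is differentiable at some relative interior point $a$. Let $Q:V\times V\to Y$ be the symmetric part of its derivative at $a$, and put $e_i=x_i-a$. Then $\|Q(e_i,e_j)\|\le4Lr^2$.

Cover $4Lr^2B_Y$ by finitely many balls of radius $1/N$ centred in it. If $n$ is large enough in terms of this cover, $m$ and $N$, Ramsey's theorem provides a set $I$ of $(m+2)N$ indices and a vector $q\in4Lr^2B_Y$ such that
$$\|Q(e_i,e_j)-q\|\le1/N\qquad(i,j\in I,\ i\ne j).$$

Split $I$ into $m+2$ consecutive blocks of size $N$. Let $b_k$ be the average of the $x_i$ in the $k$-th block. The $m+1$ linear equations
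$$\sum_k\alpha_k=0,\qquad \sum_k\alpha_kf(a)b_k=0$$
have a solution with $\sum_k|\alpha_k|=1$. Put $v=\sum_k\alpha_kb_k\in V$, so that $f(a)v=0$.

Apply to $b_1,\dots,b_{m+2}$ the functionals $\ell_i$ indexed by the first elements of the blocks. By (5), the resulting matrix is triangular, with diagonal entries at least $\theta$ and all entries in $[0,r]$. Hence $\|v\|\ge\gamma$, where $\gamma>0$ depends only on $\theta,r,m$.

On the other hand, $v=\sum_{i\in I}c_ie_i$ with $\sum c_i=0$, $\sum|c_i|=1$ and $|c_i|\le1/N$. Therefore
$$\|Q(v,v)\|=\Big\|\sum_{i,j\in I}c_ic_j\big(Q(e_i,e_j)-q\big)\Big\|\le\frac{1+8Lr^2}{N}.$$

For small $t>0$ we have $a+tv\in C$, and $F(a,a+tv)\ge0$ by (6). Since $\mathcal K$ is pointed, (SP) applies. Together with (6) it gives
$$\beta t^2\|v\|^2\le d(F(a+tv,a))\le t\|f(a+tv)v\|=t^2\|Q(v,v)\|+o(t^2).$$
Thus $\beta\gamma^2\le(1+8Lr^2)/N$ for every $N$, a contradiction. □

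## 3. The exchange modulus of two sets

Let $C,C'\subset X$ be nonempty closed convex sets, and let $x\in C$, $x'\in C'$. We look for $y\in C$ near $x'$ and $y'\in C'$ near $x$ whose sum is almost $x+x'$. Put
$$J(x,x';y,y')=\|y+y'-x-x'\|+\tfrac12\|y-x'\|^2+\tfrac12\|y'-x\|^2,$$
$$E(x,x')=\inf_{y\in C,\ y'\in C'}J(x,x';y,y').$$
The *exchange modulus* $\omega_r(C,C')$ is the least $\omega\ge0$ such that
$$E(x,x')\le\omega\|x-x'\|\qquad\text{for all }x\in C\cap rB,\ x'\in C'\cap rB .$$
It is symmetric in $C,C'$ and vanishes when $C=C'$. The choice $(y,y')=(x,x')$ gives
$$E(x,x')\le\|x-x'\|^2, \tag{7}$$
so $\omega_r(C,C')\le2r$.

**Proposition 3.1.** *For every $r>0$ the following hold.*

- **(a)** *If $h=H(C,C')<\infty$, then $\omega_r(C,C')\le\sqrt{2h+h^2}$.*
- **(b)** *If $C'=C+v$, then $\omega_r(C,C')\le\|v\|$.*
- **(c)** *If $C=\{x:Ax\le b\}$ and $C'=\{x:Ax\le b'\}$, with $A\in L(X,\mathbb R^k)$ and the componentwise order, then $\omega_r(C,C')\le\kappa_A\|b-b'\|_\infty$, where $\kappa_A$ depends only on $A$.*

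*Proof.* (a) Choosing almost nearest points gives $E\le2h+h^2$. Take the geometric mean of this bound and (7).

(b) The choice $y=x'-v$, $y'=x+v$ gives $E\le\|v\|^2$. Again take the geometric mean with (7).

(c) The pair $y=x'-v$, $y'=x+v$ belongs to $C\times C'$ exactly when
$$Ax'-b\le Av\le b'-Ax .$$
This system is solved by $v=x'-x$, and $v=0$ violates each inequality by at most $\|b-b'\|_\infty$.

Hoffman's theorem [11] bounds the distance to the solution set of a consistent finite linear system by a multiple of the largest violation. The constant depends only on the matrix. Applied on a finite-dimensional complement of $\ker A$, it gives a solution with $\|v\|\le\kappa_A\|b-b'\|_\infty$. We conclude as in (b). □

In a Hilbert space the exchange modulus is comparable with the distance between the metric projections $P_C$ and $P_{C'}$.

**Proposition 3.2.** *Let $X$ be a Hilbert space. Then*
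$$\omega_r(C,C')\le\sup_{\|w\|\le r+1}\|P_Cw-P_{C'}w\|. \tag{8}$$
*Conversely, if $P_Cw$ and $P_{C'}w$ lie in $rB$, then*
$$\|P_Cw-P_{C'}w\|\le2\max\{1,\operatorname{dist}(w,C)\}\,\omega_r(C,C').$$

*Proof.* Write the first term of $J$ as $\max_{n\in B}\langle n,x+x'-y-y'\rangle$ and complete the squares:
$$J(x,x';y,y')=\max_{n\in B}\Big[\tfrac12\|y-x'-n\|^2+\tfrac12\|y'-x-n\|^2-\|n\|^2\Big].$$
The bracket is continuous and affine in $n$, and continuous and convex in $(y,y')$. Since $B$ is weakly compact, Sion's minimax theorem [18] gives
$$E(x,x')=\sup_{n\in B}\Big[\tfrac12\operatorname{dist}^2(x'+n,C)+\tfrac12\operatorname{dist}^2(x+n,C')-\|n\|^2\Big].$$
Because $x\in C$ and $x'\in C'$,
$$\|n\|^2\ge\tfrac12\operatorname{dist}^2(x+n,C)+\tfrac12\operatorname{dist}^2(x'+n,C').$$
With $g=\frac12\operatorname{dist}^2(\cdot,C)-\frac12\operatorname{dist}^2(\cdot,C')$ we therefore have
$$E(x,x')\le\sup_{n\in B}\,[g(x'+n)-g(x+n)].$$
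Since $\nabla g=P_{C'}-P_C$, the mean value theorem yields (8).

For the converse, put $x=P_Cw$ and $x'=P_{C'}w$. For $y\in C$ and $y'\in C'$, add the inequalities $\langle x-w,y-x\rangle\ge0$ and $\langle x'-w,y'-x'\rangle\ge0$. This gives
$$\|x-x'\|^2\le\langle x-w,\,y+y'-x-x'\rangle+\langle x'-x,\,y'-x\rangle .$$
The last term is at most $\frac12\|x-x'\|^2+\frac12\|y'-x\|^2$. Hence $\|x-x'\|^2\le2\max\{1,\|x-w\|\}E(x,x')$, and the claim follows. □

## 4. Applications to stability of (VEP)

Let $U_0\subset U$ be a ball centred at $u_0$, let $F:U_0\times X\times X\to Y$, and let $C:U_0\rightrightarrows X$. Products of spaces carry the sum norm. We call $C$ *Lipschitz with constant $L_c$* if
$$C(u)\subset C(u')+L_c\|u-u'\|B\qquad(u,u'\in U_0).$$
We call $S$ *Hölder of order $\alpha$* if $H(S(u),S(u'))\le c\|u-u'\|^\alpha$ on $U_0$ for some $c$, and *Lipschitz* if this holds with $\alpha=1$. After increasing $c$, this gives the inclusion form used in [3].

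**Theorem 4.1.** *Let $X$ be a Banach space, and let $X$ or $Y$ be finite-dimensional. Suppose that*

- **(i)** *each $F(u,\cdot,\cdot)$ is smooth, and $D_yF$ is Lipschitz on bounded subsets of $U_0\times X\times X$,*
- **(ii)** *all the sets $C(u)$, $u\in U_0$, meet one bounded set,*
- **(iii)** *$(VEP)_u$ is convex for each $u\in U_0$,*
- **(iv)** *$F(u,\cdot,\cdot)$ satisfies (SP) on $C(u)$, with the same $\beta>0$ for all $u\in U_0$.*

*Then the sets $S(u)$ are nonempty, relatively compact, and contained in one ball $rB$. For all $u,u'\in U_0$,*
$$H(S(u),S(u'))\le\frac{2L}{\beta}\|u-u'\|+\Big(2+\frac{3L}{\beta}+\sqrt{\frac M\beta}\Big)^2\omega_r(C(u),C(u')), \tag{9}$$
*where $L$ is a Lipschitz constant and $M$ is a bound for $D_yF$ on $U_0\times5rB\times5rB$.*

*Proof.* The intersections of $C(u)$ with closed balls are weakly compact, either because $\dim X<\infty$ or by Proposition 2.3. So Proposition 2.2 applies to every $(VEP)_u$. By (i) and (2), $F$ is Lipschitz on bounded sets. Lemma 2.1 and (ii) then give $r>0$ with $S(u)\subset rB$ for all $u\in U_0$.

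Fix $u,u'\in U_0$, $x\in S(u)$ and $\eta\in(0,r^2]$. Put $\delta=\|u-u'\|$ and $\omega=\omega_r(C(u),C(u'))$. For each $x'\in\overline{S(u')}$ there is a pair $(y,y')\in C(u)\times C(u')$ with
$$J(x,x';y,y')<\omega\|x-x'\|+\eta. \tag{10}$$
The same pair works for all points near $x'$, and $J$ is convex in $(y,y')$. A finite partition of unity on the compact set $\overline{S(u')}$ therefore gives a continuous choice $x'\mapsto(y(x'),y'(x'))$ satisfying (10).

Apply Proposition 2.2 to $(VEP)_{u'}$ with $\zeta=y'(\cdot)$. We obtain $x'\in\overline{S(u')}$, $y\in C(u)$ and $y'\in C(u')$ that satisfy (10) and
$$F(u',x',y')\in\mathcal K. \tag{11}$$
Put $D=\|x-x'\|$ and $s=\sqrt{\omega D+\eta}$. By (10),
$$\|y-x'\|\le\sqrt2\,s,\qquad\|y'-x\|\le\sqrt2\,s,\qquad\|(x-y)-(y'-x')\|\le s^2. \tag{12}$$
Since $s^2\le5r^2$, both $y$ and $y'$ lie in $5rB$.

As $x\in S(u)$, condition (iv) and (11) give
$$\beta\|x-y\|^2\le d(F(u,y,x))\le\|F(u,y,x)-F(u',x',y')\|. \tag{13}$$
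By (2), $F(u,y,x)=T(x-y)$ and $F(u',x',y')=T'(y'-x')$, where
$$T=\int_0^1D_yF(u,y,(1-t)y+tx)\,dt,\qquad T'=\int_0^1D_yF(u',x',(1-t)x'+ty')\,dt .$$
We have $\|T'\|\le M$ and, by (12), $\|T-T'\|\le L(\delta+3s)$. Hence (12) and (13) yield
$$\beta\|x-y\|^2\le L(\delta+3s)\|x-y\|+Ms^2,$$
and so
$$\|x-y\|\le \frac L\beta(\delta+3s)+s\sqrt{\frac M\beta}.$$

Put $\kappa=2+3L/\beta+\sqrt{M/\beta}$. Then
$$D\le\|x-y\|+2s\le\frac{L\delta}{\beta}+\kappa s\le\frac{L\delta}{\beta}+\frac D2+\frac{\kappa^2\omega}2+\kappa\sqrt\eta .$$
Consequently,
$$\operatorname{dist}(x,S(u'))\le D\le\frac{2L\delta}{\beta}+\kappa^2\omega+2\kappa\sqrt\eta.$$
Letting $\eta\to0$ and interchanging $u$ and $u'$ proves (9). □

Combining the theorem with Propositions 3.1 and 3.2 gives the following.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1:*

- **(a)** *If $C$ is Lipschitz, then $S$ is Hölder of order $1/2$.*
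- **(b)** *If $C(u)=C_0+v(u)$, or $C(u)=\{x:Ax\le b(u)\}$ with $A\in L(X,\mathbb R^k)$, where $v$ and $b$ are Lipschitz, then $S$ is Lipschitz.*
- **(c)** *Let $X$ be a Hilbert space and $0<\alpha\le1$. If $u\mapsto P_{C(u)}w$ is Hölder of order $\alpha$, uniformly for $w$ in bounded sets, then $S$ is Hölder of order $\alpha$.*

**Remark 4.3.** In a Hilbert space the term $\omega_r$ in (9) is optimal for every family $C(u)$, up to constants and the choice of radius. Indeed, the scalar bifunctions $F_w(x,y)=\langle x-w,y-x\rangle$ with $\|w\|\le r+1$ satisfy (i), (iii) and (iv) with common constants. Their solution sets are $S_w(u)=\{P_{C(u)}w\}$. By (8),
$$\sup_{\|w\|\le r+1}H(S_w(u),S_w(u'))\ge\omega_r(C(u),C(u')).$$

Without smoothness, Proposition 2.2 still replaces (DP) in reflexive spaces.

**Theorem 4.4.** *Let $X$ be a reflexive Banach space, and let $X$ or $Y$ be finite-dimensional. Suppose that*

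- **(i)** *$F$ is Lipschitz on bounded subsets of $U_0\times X\times X$,*
- **(ii)** *$C$ is Lipschitz with constant $L_c$,*

*and that (iii) and (iv) of Theorem 4.1 hold. Then $S$ has nonempty values and is Hölder of order $1/2$.*

*Proof.* By Proposition 2.2 and Lemma 2.1, the sets $S(u)$ are nonempty and uniformly bounded. We can now follow the argument of [3].

Let $x\in S(u)$ and $\delta=\|u-u'\|$. Choose $y'\in C(u')$ with $\|y'-x\|\le L_c\delta$. Proposition 2.2 gives $x'\in\overline{S(u')}$ with $F(u',x',y')\in\mathcal K$. Choose $y\in C(u)$ with $\|y-x'\|\le L_c\delta$.

All these points lie in a fixed bounded set. Let $L_f$ be the corresponding Lipschitz constant of $F$. As in (13), $\beta\|x-y\|^2\le L_f(1+2L_c)\delta$. Hence
$$\operatorname{dist}(x,S(u'))\le L_c\delta+\sqrt{L_f(1+2L_c)\delta/\beta}. \qquad\square$$

**Remark 4.5.** Let $Y\ne\{0\}$ and $\operatorname{int}\mathcal K\ne\emptyset$. Let $W(u)$ be the set of weak solutions, that is, of $x\in C(u)$ with $F(u,x,y)\notin-\operatorname{int}\mathcal K$ for all $y\in C(u)$. If (SP$_w$) is assumed in Theorem 4.1 or 4.4, then $W(u)=\overline{S(u)}$, so the same estimates hold for $W$.

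Indeed, $W(u)$ is closed and contains $S(u)$. For $z\in W(u)$, Proposition 2.2 gives $x\in\overline{S(u)}$ with $F(u,x,z)\in\mathcal K$, and (SP$_w$) forces $x=z$.

**Example 4.6.** Let $U_0=[-1,1]$, and let $\mathcal K$ be the nonnegative orthant.

1. *The order in Corollary 4.2(a) cannot be raised.* This reflects a known property of metric projections. Take
$$C(u)=\{(s,t)\in[0,1]^2:\ t\ge|u|-s\sqrt{|u|}\},\qquad F(x,y)=\langle x+(0,1),y-x\rangle.$$
For $s\ge0$ the function $u\mapsto\max\{0,|u|-s\sqrt{|u|}\}$ is $1$-Lipschitz, so $C$ is Lipschitz. However, $S(u)=\{(\sqrt{|u|},0)\}$.

2. *Convexity of $F$ cannot be omitted.* Take $C=[-1,1]$ and
$$F(u,x,y)=(y-x)^2\,\big(-1,\ |u|+\max\{x,0\}\big).$$
This bifunction is smooth and satisfies (SP) with $\beta=1$. Here $S(0)=(0,1]$, while $S(u)=[-1,1]$ for $u\ne0$.

3. *Convexity of $C$ cannot be omitted.* Take $C=\{0,1\}$ and $F(u,x,y)=(y-x)(x+u,\ x-2)$. Condition (SP) holds by Example 1.1. Here $S(u)=\{1\}$ for $u\le0$, while $S(u)=\{0,1\}$ for $u>0$.

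The dimension restriction cannot be omitted either, even if solutions are assumed to exist. The next example uses the skew form on $\ell^1$ introduced by Gossez [10].

**Example 4.7.** Let $X=\mathbb R\times\ell^1$. Let $Y$ be the space of continuous functions on the compact set $\Gamma=[-1,1]^{\mathbb N}\times[-1,1]^2$, and let $\mathcal K$ be the cone of nonnegative functions. For $x,v\in\ell^1$ put
$$m(x)=\sum_ix_i,\qquad a(x,v)=\sum_{i,j}\operatorname{sign}(i-j)\,x_iv_j .$$
Then $a(v,v)=0$ and $|a(x,v)|\le\|x\|\|v\|$. For $\xi=(s,x)$, $w=(\sigma,v)$ and $(\ell,p,q)\in\Gamma$, define
$$F(\xi,\xi+w)(\ell,p,q)=7a(x,v)+\big(2m(x)+\ell(x)\big)\ell(v)+100\big(p\,m(v)+q\sigma\big),$$
where $\ell(x)=\sum_i\ell_ix_i$. This is an affine vector variational inequality. We take the closed convex sets
$$C(u)=\{(s,x):\ 0\le s\le1,\ x\ge0,\ m(x)=|u|s\},\qquad|u|\le1 .$$
The mapping $C$ is Lipschitz with constant $1$.

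Let $\xi,\xi+w\in C(u)$ and put $\tau=|m(v)|+|\sigma|$. The maximum of $F(\xi,\xi+w)$ over $\Gamma$ is
$$h(\xi;w)=7a(x,v)+g(x,v)+100\tau,\qquad g(x,v)=\max_\ell\,\big(2m(x)+\ell(x)\big)\ell(v).$$
We have $m(x)\|v\|\le g(x,v)\le3m(x)\|v\|$, and some maximizer $\ell$ satisfies $\ell(v)\ge\|v\|/3$. Moreover, $d(F(\xi+w,\xi))\ge h(\xi+w;w)$.

We verify (SP$_w$) with $\beta=1/22$. Its premise is $h(\xi;w)\ge0$. Note that $\|w\|\le3$. If $\|v\|\le12\tau$, then
$$h(\xi+w;w)\ge-84\tau+100\tau\ge\|w\|\ge\|w\|^2/3.$$
If $\|v\|>12\tau$, the maximizer above gives
$$h(\xi+w;w)\ge h(\xi;w)+\big(2m(v)+\ell(v)\big)\ell(v)\ge\|v\|^2/18\ge\|w\|^2/22.$$

If $x=0$, then $h(\xi;w)=100\tau>0$ for every feasible $w\ne0$, so $\xi$ is a solution. If $x\neq0$, take $w=(0,v)$ with $v=m(x)e_n-x$, where $e_n$ is the $n$-th unit vector. Then $\tau=0$, $g(x,v)\le6m(x)^2$, and $a(x,v)\to-m(x)^2$ as $n\to\infty$. So $h(\xi;w)<0$ for large $n$, and $\xi$ is not a solution.

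Thus $S(0)=[0,1]\times\{0\}$, while $S(u)=\{0\}$ for $u\ne0$.

The space $X$ in this example is not reflexive. We do not know whether Theorem 4.1 holds for reflexive $X$ and arbitrary $Y$.

## 5. Special case: vector optimization problems

The bifunction $F(u,x,y)=\phi(u,y)-\phi(u,x)$ of a vector optimization problem is antisymmetric. For antisymmetric bifunctions the hypotheses of [3, Theorem 3.1] give order $1$, with a constant independent of $F$. No convexity, smoothness, completeness or dimension restriction is needed.

**Theorem 5.1.** *Let $U,X,Y$ be normed spaces, and let $F(u,x,y)=-F(u,y,x)$. Suppose that*

- **(i)** *$F$ is Lipschitz on $U_0\times X\times X$,*
- **(ii)** *$C$ has nonempty values and is Lipschitz with constant $L_c$,*
- **(iii)** *(DP) holds for each $u\in U_0$,*
- **(iv)** *$F(u,\cdot,\cdot)$ satisfies (SP) on $C(u)$, with the same $\beta>0$ for all $u\in U_0$.*

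*Then $H(S(u),S(u'))\le L_c\|u-u'\|$ for all $u,u'\in U_0$.*

*Proof.* Let $L_f$ be a Lipschitz constant of $F$. Fix $x\in S(u)$ and $\varepsilon>0$, and put $\delta=\|u-u'\|$. Choose $n$ with
$$L_f(1+2L_c)\delta/n<\beta\varepsilon^2,$$
and let $u_k=u+\frac kn(u'-u)$ for $0\le k\le n$.

Starting from $a_0=x$, choose $a_k\in C(u_k)$ with $\|a_{k+1}-a_k\|\le L_c\delta/n$. By (iii), there is $b_n\in S(u')$ with $F(u',b_n,a_n)\in\mathcal K$. Going backwards, choose $b_k\in C(u_k)$ with $\|b_{k+1}-b_k\|\le L_c\delta/n$.

Suppose that $\|a_k-b_k\|\ge\varepsilon$ for all $k$. If $F(u_{k+1},b_{k+1},a_{k+1})\in\mathcal K$, then
$$d(F(u_k,b_k,a_k))\le L_f(1+2L_c)\delta/n<\beta\|a_k-b_k\|^2 .$$
By (iv), $F(u_k,a_k,b_k)\in-\mathcal K\setminus\{0\}$. By antisymmetry, $F(u_k,b_k,a_k)\in\mathcal K$. Backward induction thus gives $F(u,x,b_0)\in-\mathcal K\setminus\{0\}$, which contradicts $x\in S(u)$.

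Hence $\|a_k-b_k\|<\varepsilon$ for some $k$, and
$$\operatorname{dist}(x,S(u'))\le\|a_0-a_k\|+\varepsilon+\|b_k-b_n\|\le L_c\delta+\varepsilon .$$
Let $\varepsilon\to0$ and interchange $u$ and $u'$. □

The constant $L_c$ cannot be lowered, since $S=C$ when $C$ is single-valued.

For constant $C$ the theorem says that $\overline{S(u)}$ does not move at all, so (SP) is a strong requirement in optimization. The proof uses (SP) at points that need not be solutions. It therefore does not cover [3, Theorem 4.1], where only sharpness of the solutions is assumed.
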